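\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbf F}
\newcommand{\CC}{\mathbf C}
\newcommand{\OO}{\mathbf O}
\newcommand{\Lam}{\mathbf\Lambda}
\newcommand{\PP}{\mathsf P}
\newcommand{\TT}{\mathsf T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
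\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\xo}{x_{\rm out}}

\begin{document}
\title{Exact complexity of proximal splitting for convex penalized regression with rotationally invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many iterations are needed to compute a convex penalized least-squares estimator, such as the LASSO, when the data matrix is large and rotationally invariant with arbitrary spectrum. We first show that oracle-VAMP, introduced by Gerbelot, Abbara and Krzakala as a proof device, is the fastest splitting method. No algorithm that accesses the singular vectors through $t$ rounds of $o(N)$ products, with unlimited computation in between, gets below half the squared error of the $t$-th stationary oracle-VAMP iterate. Next, for any finite set of allowed proximal step sizes, gradients included, we compute the smallest achievable error after each number of rounds, and we construct an algorithm that attains it. The rate of decay of this error solves a renewal equation built from the orthogonal rational functions of the spectrum. For spectra with infinite support, it equals the rate of oracle-VAMP exactly when the step size of oracle-VAMP is allowed. The penalty need not be smooth or strongly convex.
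\end{abstract}

\section{Introduction}

Many estimators of high-dimensional statistics and signal processing are defined by a problem of the form
\begin{equation}\label{problem}
x^*\in\argmin_{x\in\R^N}\cJ(x),\qquad \cJ=\ell+f,\qquad \ell(x)=\tfrac12\|y-\F x\|_2^2 ,
\end{equation}
where $f$ is a convex penalty, $\F\in\R^{M\times N}$, and the observations come from a signal $x_0$ and a noise $w$:
\begin{equation}\label{model}
y=\F x_0+w .
\end{equation}
The usual solvers alternate between the two terms of $\cJ$. Proximal gradient methods evaluate $\nabla\ell$. Douglas--Rachford splitting, ADMM and vector approximate message-passing (VAMP) evaluate the proximal operator of $\ell$.

Gerbelot, Abbara and Krzakala \cite{GAK} studied the statistical error of $x^*$ for rotationally invariant $\F$ and $M,N\to\infty$ with $M/N\to\alpha$. Their tool is \emph{oracle-VAMP}, a Peaceman--Rachford iteration whose two step sizes are frozen at a fixed point of the state evolution equations. They control its convergence by worst-case Lipschitz bounds, after adding a large ridge penalty. The resulting typical-case theory describes the solution of \eqref{problem}, but not the cost of finding it. Is the tuning suggested by message passing the best one? Could momentum, adaptive steps, support identification or an entirely different use of the same operations be faster? How much is lost by using another step size, or only gradients? This paper answers these questions exactly in the high-dimensional limit.

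\subsection{Main contributions}
\begin{itemize}
\item We prove that oracle-VAMP is optimal among all algorithms that access the singular vectors of $\F$ through products, and hence among all splitting methods. From its stationary initialization, its squared distance to $x^*$ is exactly twice our lower bound at every iteration. For penalties such as the LASSO, an initialization computed from the data costs a number of extra rounds that does not depend on the target accuracy (Theorem~\ref{th1}).
\item For every finite set of step sizes and every $t$, we give the exact optimal error after $t$ rounds through a recursion on $2\times2$ matrices, together with an algorithm that attains it (Theorem~\ref{th2}).
\item We obtain one formula for the optimal linear rate, valid for all spectra and all sets of step sizes. It identifies the unique best step size (Theorem~\ref{th3}).
\item The lower bound and the factor two extend to non-separable penalties with an arbitrarily small ridge term (Proposition~\ref{nonsep}).
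\end{itemize}

\subsection{Related works}

\paragraph{VAMP and convex estimators ---} The state evolution of VAMP and of orthogonal AMP \cite{MP} was proved in \cite{RSF,Tak} by conditioning the Haar matrix, following the Gaussian technique of \cite{Bol}. We use this conditioning in the sequential form of \cite{Lu}. The idea of reaching a convex estimator by message passing comes from \cite{BM}. After \cite{GAK}, Li and Sur \cite{LS} proved that the VAMP iterates form a Cauchy sequence, and Tan, Yang and Rush \cite{TYR} characterized the estimator for every separable convex penalty with a positive ridge term. The contraction factor of VAMP-type iterations and its link with the de Almeida--Thouless condition appear in \cite{CO,TK}. VAMP is compared numerically with Peaceman--Rachford splitting in \cite{Man}. These works analyze specific algorithms and give no lower bound on the cost of computing $x^*$.

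\paragraph{Oracle complexity ---} The classical theory \cite{NY}, its version with proximal oracles \cite{WS} and the tight rates for Douglas--Rachford splitting \cite{GB} concern worst-case functions. For random \emph{quadratic} problems, optimal linear first-order methods are given by orthogonal polynomials \cite{PS,LP}, and lower bounds against adaptive matrix-vector algorithms are proved in \cite{Sim,BHSW,Che}. Our enlargement of an algorithm to a Krylov space is in the spirit of \cite{Che}. We are not aware of an earlier sharp typical-case lower bound for splitting methods on non-quadratic problems.

\paragraph{Optimality of message passing for estimation ---} Bayes AMP minimizes the error on $x_0$ among first-order methods with coordinatewise nonlinearities for i.i.d.\ matrices \cite{CMW,MW}. A related result for spiked matrices with rotationally invariant noise is \cite{DLM}, and \cite{LHK} builds message-passing algorithms from matrix polynomials. We borrow from this literature the use of divergence-free posterior means. Our target is different, since $x^*$ is itself a function of the matrix, and our algorithms are arbitrary.

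\section{Main Results}

For $u,v\in\R^N$ we write $\langle u,v\rangle=u^Tv/N$ and $\|u\|^2=\langle u,u\rangle$, and we keep $\|\cdot\|_2$ for the Euclidean norm. Scalar functions act coordinatewise on vectors and spectrally on symmetric matrices. We set $\CC=\F^T\F$, $b=\F^Ty$ and $\mu(e)=\int e\,d\mu$. We assume $M/N\to\alpha\in(0,\infty)$ and the following.
\begin{itemize}
\item[(A1)] $\F=\mathbf{UD}\OO$, where $\OO$ is Haar distributed on the orthogonal group. The orthogonal matrix $\mathbf U$ and the rectangular diagonal matrix $\mathbf D$ are deterministic (or conditioned upon). The diagonal entries of $\Lam=\mathbf D^T\mathbf D$ lie in a fixed interval $[0,\lambda_+]$, and their empirical law converges to a law $\mu$ that is not a point mass. If $\mu$ has finite support, they belong to this support.
\item[(A2)] The entries of $x_0$ are i.i.d.\ with a law $p_X$ of finite nonzero variance, $w\sim\mathcal N(0,\Delta_0{\rm Id})$ with $\Delta_0>0$, and $x_0,w,\OO$ are independent.
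\item[(A3)] The penalty is $\sum_if(x_i)$, where $f$ is proper, closed, convex and not a polynomial of degree at most two. The equations \eqref{fp} below have a solution $A_1,A_2,\tau>0$, which we fix.
\end{itemize}
Put $a=A_1/(A_1+A_2)$ and
\begin{equation}
\eta=\prox_{f/A_1},\qquad \phi(r)=\frac{\eta(r)-ar}{1-a},\qquad \chi(\lambda)=\frac1{a(\lambda+A_2)},\qquad \psi(\lambda)=1-\lambda\chi(\lambda),
\end{equation}
where $\prox_{g}(r)=\argmin_x\{g(x)+\frac12\|x-r\|_2^2\}$. Let $X\sim p_X$ and $Z\sim\mathcal N(0,\tau)$ be independent, and let $R=X+Z$ and $Y=\phi(R)-X$. The fixed point equations of the state evolution \cite{RSF,GAK} read
\begin{equation}\label{fp}
\E\phi'(R)=0,\qquad \mu(\psi)=0,\qquad \tau=\mu(\psi^2)\,\E Y^2+\Delta_0\,\mu(\lambda\chi^2).
\end{equation}
A solution is needed to define oracle-VAMP at all. Existence results are given in \cite[Lemma 3.3]{TYR} for any positive ridge term, and in \cite{BM} for the LASSO with Gaussian matrices. In this notation oracle-VAMP is
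\begin{equation}\label{vamp}
r_{k+1}=\TT(r_k):=\psi(\CC)\phi(r_k)+\chi(\CC)b,\qquad x_k^{\rm V}=\eta(r_k).
\end{equation}
Each iteration evaluates $\prox_{f/A_1}$ and $\prox_{\ell/A_2}$ once.

We compare it with two classes of algorithms. In both, the algorithm knows $y,\mathbf U,\mathbf D,f,p_X,\Delta_0$, may be randomized, and may perform any measurable computation. A \emph{batch} is a family of at most $K_N$ vectors chosen at once, where $K_N=o(N)$.

\begin{definition}
In one round, a \emph{spectral algorithm} multiplies a batch by $\OO$ and then, after seeing the result, multiplies a batch by $\OO^T$.

Let $\cA\subset(0,\infty]$ be finite and nonempty. In one round, an \emph{$\cA$-algorithm} chooses a batch and receives $q_A(\CC)(b-\CC v)$ for each $v$ in the batch and each $A\in\cA$, where $q_A(\lambda)=(1+\lambda/A)^{-1}$.
\end{definition}

The answer to an $\cA$-algorithm is $A(\prox_{\ell/A}(v)-v)$ for finite $A$, and $-\nabla\ell(v)$ for $A=\infty$. Thus $\cA$ lists the allowed inverse step sizes. The choice $\cA=\{A\}$ covers everything that can be done with one cached factorization, as in ADMM. A spectral algorithm can apply any function of $\CC$, chosen adaptively, in one round. This class contains all $\cA$-algorithms and all splitting methods with adaptive steps.

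\subsection{Main theorems}

For Lipschitz $\varphi$ and $v\in[0,2\tau]$, let $(Z,\tilde Z)$ be a centered Gaussian pair independent of $X$, with variances $\tau$ and covariance $\tau-v$. Define
\begin{equation}
\Xi_\varphi(v)=\tfrac12\,\E\big(\varphi(X+Z)-\varphi(X+\tilde Z)\big)^2,\qquad \kappa=\E\phi'(R)^2,\qquad \rho_*=\kappa\,\mu(\psi^2).
\end{equation}

\begin{theorem}\label{th1}
Let $v_0=\tau$, $v_{t+1}=\mu(\psi^2)\,\Xi_\phi(v_t)$ and $L_t=\Xi_\eta(v_t)$. Then $L_{t+1}/L_t\to\rho_*\in(0,1)$, and the following hold for every fixed $t\ge0$ as $N\to\infty$.
\begin{enumerate}
\item[(i)] The output of every spectral algorithm with $t$ rounds satisfies $\|\xo-x^*\|^2\ge L_t-o_P(1)$, even if the algorithm is given $x_0$ and $w$.
\item[(ii)] Let $r_0=x_0+\sqrt\tau\,\xi$, with $\xi$ an independent standard Gaussian vector. From this stationary initialization, $\|x_t^{\rm V}-x^*\|^2=2L_t+o_P(1)$.
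\item[(iii)] Suppose that $\eta$ is not real analytic, as for the LASSO and the elastic net. There is an $\{A_2\}$-algorithm, which does not depend on $t$ and makes a bounded number of queries, whose output $r_0$ gives $\|x_t^{\rm V}-x^*\|^2\le L_t+o_P(1)$.
\end{enumerate}
\end{theorem}

The second theorem gives the exact optimum when $x_0$ is unknown and the step sizes are prescribed. Let $\cP_0$ be the constants, $\cP_1={\rm span}\{1,\lambda q_A:A\in\cA\}$, and $\cP_t$ the span of the products of $t$ elements of $\cP_1$. Let $\cQ_t=\{(p-p(0))/\lambda:p\in\cP_t\}$. For $j\geq 1$, let $\Pi_j$ be the orthogonal projection of $L^2(\mu)$ onto $\cP_j\ominus\cP_{j-1}$. By the Stone--Weierstrass theorem, $\sum_j\Pi_j$ is the identity on centered functions.

We define $2\times2$ matrices $\Gamma_t,\Sigma_t$ and random pairs $H_t$. In all cases $\Sigma_s$ is the second moment matrix of $(X,Y)-H_s$. We start from $H_s=0$ for $s<0$ and $H_0=\E(X,Y)$, and perform two steps for each $t\ge1$.

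\emph{Linear step.} For $\theta\in\R^2$, and with $\Psi=(\theta_1-\lambda q,\ \theta_2\psi)^T$,
\begin{equation}\label{lin}
\theta^T\Gamma_t\theta=\min_{q\in\cQ_t:\ \mu(\lambda q)=\theta_1}\Big\{\sum_{j\ge1}\mu\big((\Pi_j\Psi)^T\,\Sigma_{t-j}\,\Pi_j\Psi\big)+\Delta_0\,\mu\big(\lambda(\theta_2\chi-q)^2\big)\Big\}.
\end{equation}
We denote by $q_\theta,\Psi_\theta$ a minimizer, chosen linear in $\theta$. Since $\Sigma_s\preceq\Sigma_{-1}$, the choice $q=0$ gives $(\Gamma_t)_{22}\le\tau$. By Cauchy--Schwarz, $\gamma_t:=(\Gamma_t)_{11}\ge\Delta_0/\mu(\lambda)$.

\emph{Nonlinear step.} Take $X$, $(G_1,G_2)\sim\mathcal N(0,\Gamma_t)$ and $\hat Z_t\sim\mathcal N(0,\tau-(\Gamma_t)_{22})$ independent. Set $\hat X_t=X-G_1$ and $Z=\hat Z_t+G_2$. Then $H_t$ is the $L^2$ projection of $(X,Y)$ onto the functions of $(\hat X_t,\hat Z_t)$ that are orthogonal to $G_1$ and $\hat Z_t$. Explicitly, for suitable $c_1,c_2\in\R^2$,
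\begin{equation}\label{nonlin}
H_t=\E\big[(X,Y)-c_1G_1-c_2\hat Z_t\ \big|\ \hat X_t,\hat Z_t\big].
\end{equation}

The matching algorithm computes two vectors $\hat x_t,\hat z_t$, defined by requiring that for all $\theta$
\begin{equation}\label{alg}
\theta_1\hat x_t+\theta_2\hat z_t=q_\theta(\CC)b+\sum_{j=1}^t\sum_{i=1}^2(\Pi_j\Psi_{\theta,i})(\CC)\,h^i_{t-j}.
\end{equation}
Here $h_s=(h^1_s,h^2_s)$ is the function $H_s$ applied to the rows of $(\hat x_s,\hat z_s)$; it is constant for $s\le0$. An element of $\cP_j$ can be applied to a known vector in $j$ rounds. Hence \eqref{alg} is an $\cA$-algorithm with $t$ rounds, and its number of queries does not depend on $N$.

\begin{theorem}\label{th2}
Let $t\ge1$ and $\mathcal E_t^{\cA}=\E\Var\big(\eta(R)\mid\hat X_t,\hat Z_t\big)$. Every $\cA$-algorithm with $t$ rounds satisfies
\[
\|\xo-x^*\|^2\ge\mathcal E_t^{\cA}-o_P(1).
\]
Equality holds for the algorithm that applies $\E[\eta(R)\mid\hat X_t,\hat Z_t]$ to the rows of $(\hat x_t,\hat z_t)$.
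\end{theorem}

\begin{theorem}\label{th3}
Let $\omega_j=\mu((\Pi_j\psi)^2)$. Then
\begin{equation}\label{rate}
\lim_{t\to\infty}\big(\mathcal E_t^{\cA}\big)^{1/t}=\rho_{\cA}:=\inf\Big\{\rho>0:\ \kappa\sum_{j\ge1}\omega_j\,\rho^{-j}\le1\Big\}\in[\rho_*,1).
\end{equation}
If $A_2\in\cA$ then $\rho_{\cA}=\rho_*$. The converse holds when $\mu$ has infinite support.
\end{theorem}

Reaching squared error $\epsilon$ therefore takes $(1+o(1))\log(1/\epsilon)/\log(1/\rho_{\cA})$ rounds. In all statements $N\to\infty$ comes first, so they do not describe the long-time behavior at a fixed $N$. Like oracle-VAMP, the optimal algorithms use the parameters $p_X$, $\Delta_0$ and $\mu$.

\subsection{Applications}

\paragraph{The LASSO with arbitrary spectrum ---} Here $\eta'\in\{0,1\}$, so $a=\mathbb P(\eta(R)\ne0)$ is the predicted fraction of active coordinates and $\kappa=a/(1-a)$. The optimal rate over all splitting methods is given by
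\begin{equation}
1-\rho_*=\frac1{a(1-a)}\int\frac{A_2\lambda}{(\lambda+A_2)^2}\,d\mu(\lambda).
\end{equation}
No condition number enters, and convergence is linear even for $M<N$. For row-orthogonal matrices, $\mu=(1-\alpha)\delta_0+\alpha\delta_1$ and $\cP_1=L^2(\mu)$. Every $\cA$ then has the rate $a(1-\alpha)/(\alpha(1-a))$.

\paragraph{The price of a wrong step size ---} For Gaussian matrices, \eqref{rate} can be solved in closed form. The computation is in appendix~\ref{appC}.

\begin{corollary}\label{cor}
Let $\F$ have i.i.d.\ $\mathcal N(0,1/N)$ entries. Define $\zeta_A\in[0,1)$ by $\sqrt\alpha\,(\zeta_A+1/\zeta_A)=1+\alpha+A$, with $\zeta_\infty=0$. Then $\zeta_{A_2}=a/\sqrt\alpha$ and
\[
\rho_*=\frac{\Var\eta'(R)}{\alpha-a^2},\qquad 1-\rho_{\{A\}}=(1-\rho_*)\bigg[1-\Big(\frac{\zeta_A-\zeta_{A_2}}{1-\zeta_A\zeta_{A_2}}\Big)^2\bigg].
\]
\end{corollary}

The bracket is a loss that no relaxation or acceleration of ADMM with parameter $A$ can recover. At the endpoint $A=\infty$ the rate is $\E\eta'(R)^2/\alpha$. For square Gaussian matrices, $\rho_*\le a/(1+a)<1/2$ for every penalty, while the best gradient rate for the LASSO is $a$. The ratio of the two complexities thus diverges as $a\to1$.

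\subsection{Sketch of Proof}

We run the unknown algorithm first and oracle-VAMP afterwards, and we reveal $\OO$ only on the vectors they query. The explored space splits into a part $\cG$ made of Gaussian vectors and a part $\cH$ on which $\CC$ acts as a free matrix. The proof then has three stages. (1) Since oracle-VAMP converges, $x^*\approx\eta(x_0+z^*)$ with $z^*\in\cG$. The component of $z^*$ that is still unexplored at a given time is noise for the algorithm, and one round reduces its variance at best from $v$ to $\mu(\psi^2)\Xi_\phi(v)$. This gives the lower bound of Theorem~\ref{th1}. (2) For $\cA$-algorithms, we show that $(\hat x_t,\hat z_t)$ is an asymptotically sufficient statistic for the whole transcript, which gives Theorem~\ref{th2}. (3) Near its limit, the recursion \eqref{lin}--\eqref{nonlin} reduces to a scalar renewal equation, which gives Theorem~\ref{th3}.

\section{Oracle-VAMP inside an adaptive exploration}

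We write $u\simeq v$ if $\|u-v\|\to0$ in probability, and similarly for scalars. ``Bounded'' means bounded in probability, and $\PP_{\cW}$ is the orthogonal projection on $\cW$. We put $\tilde w=\F^Tw$, so that $b=\CC x_0+\tilde w$.

\paragraph{Scalar estimates ---} The Hermite expansion of $\varphi(X+Z)$ in $Z$ gives numbers $c_n\ge0$ such that
\begin{equation}\label{herm}
\Xi_\varphi(v)=\sum_{n\ge1}c_n\big(1-(1-v/\tau)^n\big),\qquad \sum_nnc_n=\tau\,\E\varphi'(R)^2,\qquad c_1\ge\tau(\E\varphi'(R))^2 .
\end{equation}
Hence $\Xi_\varphi(v)\le v\,\E\varphi'(R)^2$, with equivalence as $v\to0$, and $a^2v\le\Xi_\eta(v)\le v$. On $[0,\tau]$, the function $\Xi_\varphi$ is nondecreasing. It equals $\E\Var(\varphi(X+Z'+Z'')\mid X,Z')$ there, for independent centered Gaussians $Z',Z''$ of variances $\tau-v$ and $v$.

A variable with values in $[0,1]$ and mean $a$ has variance at most $a(1-a)$, with equality only if it is $\{0,1\}$-valued. Applying this to $\eta'(R)$ and to $\lambda/(\lambda+A_2)$ gives $\kappa\le a/(1-a)$ and $\mu(\psi^2)<(1-a)/a$. Both numbers are positive by (A1) and (A3). So $\rho_*\in(0,1)$, $0<v_{t+1}\le\rho_*v_t$ and $L_{t+1}/L_t\to\rho_*$.

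\paragraph{Explorations ---} An \emph{exploration} is a sequence of $n=o(N)$ steps. Each step is a \emph{forward} query $v\mapsto\OO v$ or a \emph{backward} query $u\mapsto\OO^Tu$. Step $j$ is measurable with respect to the $\sigma$-algebra $\mathcal T_{j-1}$ generated by $x_0$, $w$, independent randomness and the previous answers. The first step is always the forward query $x_0$, which determines $y$. Let $\cL_j$ be the span of the forward queries and backward answers up to step $j$. Then
\[
\cL:=\cL_n=\cH\oplus\cG ,
\]
where $\cH$ and $\cG$ are the sums of the increments $\cL_j\ominus\cL_{j-1}$ over forward and backward steps respectively. Each $\PP_{\cL_j}$ commutes with $\PP_{\cH}$ and $\PP_{\cG}$.

A bounded random vector $u$ is \emph{of type} $\cH$ if $u\simeq\PP_{\cH}u$, and \emph{of type} $\cG$ if $u\simeq\PP_{\cG}u$. It need not be measurable with respect to the transcript. Appending steps only enlarges $\cH$ and $\cG$, and so preserves types. In this way we place in $\cL$, without further comment, the iterates of any algorithm that we analyze. We pad batches with zero queries so that rounds end at deterministic steps.

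\begin{lemma}\label{expl}
Let $h,h'$ be of type $\cH$, let $z,z_1,\dots,z_k$ be of type $\cG$, and let $e$ be continuous on $[0,\lambda_+]$.
\begin{enumerate}
\item[(a)] $\langle e(\CC)h,h'\rangle\simeq\mu(e)\langle h,h'\rangle$, $\ \langle e(\CC)h,\tilde w\rangle\simeq0$ and $\langle e(\CC)\tilde w,\tilde w\rangle\simeq\Delta_0\mu(\lambda e)$.
\item[(b)] The Wasserstein-2 distance between the empirical law of the rows of $(x_0,z_1,\dots,z_k)$ and $p_X\otimes\mathcal N(0,(\langle z_i,z_l\rangle)_{il})$ tends to zero in probability.
\item[(c)] Let $\cW$ be a $\mathcal T_j$-measurable subspace of dimension $o(N)$, and let $u\in\cW^k$ be bounded. Let $\Phi:(\R^N)^{k+1}\to\R^N$ be deterministic and Lipschitz uniformly in $N$. If $\PP_{\cL_j}z\simeq0$, then
\[
\PP_{\cW}\Phi(u,z)\simeq\PP_{\cW}\,\E_\xi\Phi(u,\|z\|\xi),\qquad \xi\sim\mathcal N(0,{\rm Id}).
\]
The same holds with $\OO h$ in place of $z$ if $\PP_{\cL_j}h\simeq0$.
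\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See appendix~\ref{appA}.\medskip

Call a function \emph{regular} if it is continuous with at most linear growth. Two rules follow from the lemma, for a vector $u\simeq\PP_{\cL}u$.
\begin{itemize}
\item[(R1)] If $u\simeq\sum_ie_i(\CC)h_i+e(\CC)\tilde w$ is a finite sum with $\mu(e_i)=0$ and $h_i$ of type $\cH$, then $u$ is of type $\cG$. Indeed, (a) gives $\langle u,\PP_{\cH}u\rangle\simeq0$.
\item[(R2)] Let the Gram matrix of $z_1,\dots,z_k$ converge to the covariance of a Gaussian vector $(Z_i)$ independent of $X$. If $u=\varphi(x_0,z_1,\dots,z_k)$ with $\varphi$ regular and $\E[\varphi(X,Z_1,\dots,Z_k)Z_i]=0$ for all $i$, then $u$ is of type $\cH$. Indeed, (b) applied with the extra vector $\PP_{\cG}u$ gives $\langle u,\PP_{\cG}u\rangle\simeq0$.
\end{itemize}

\paragraph{Calibrated iterates ---} We say that $r$ is \emph{calibrated} if $r-x_0$ is of type $\cG$ and $\|r-x_0\|^2\simeq\tau$.

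\begin{lemma}\label{calib}
Let $r,r'$ be calibrated, with $\phi(r),\phi(r'),\TT(r)$ in $\cL$ up to $o_P(1)$. Then $\phi(r)$ is of type $\cH$ and $\TT(r)$ is calibrated. With $v=\min(\|r-r'\|^2/2,\,2\tau)$,
\[
\|\eta(r)-\eta(r')\|^2\simeq2\,\Xi_\eta(v),\qquad \|\TT(r)-\TT(r')\|^2\simeq2\mu(\psi^2)\,\Xi_\phi(v)\le\rho_*\|r-r'\|^2 .
\]
\end{lemma}
\begin{proof}
Stein's formula gives $\E[\phi(R)Z]=\tau\E\phi'(R)=0$, so $\phi(r)$ is of type $\cH$ by (R2). Next,
\[
\TT(r)-x_0=\psi(\CC)(\phi(r)-x_0)+\chi(\CC)\tilde w
\]
is of type $\cG$ by (R1). Its squared norm tends to $\tau$ by Lemma~\ref{expl}(a,b) and \eqref{fp}. The two distances are also given by Lemma~\ref{expl}(a,b).
\end{proof}

The stationary initialization is calibrated. To see this, generate $\xi$ as the answer $\OO^T\xi'$ to a backward query, where $\xi'$ is a new standard Gaussian vector. Then $\xi$ is standard Gaussian and independent of the data and of the earlier steps. Its projection on the previously explored space is negligible, and the rest lies in $\cG$.

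\begin{lemma}\label{minim}
With probability tending to one, \eqref{problem} has a minimizer. Every random $x$ with $\cJ(x)\le\min\cJ+o_P(N)$ satisfies $x\simeq x^*$. Define
\[
r^*=x^*+(b-\CC x^*)/A_1,\qquad z^*=r^*-x_0,\qquad m^*=\phi(r^*)-x_0 .
\]
Every exploration can be extended so that $r^*$ is calibrated and $m^*$ is of type $\cH$. Moreover,
\begin{equation}\label{star}
x^*\simeq\eta(r^*),\qquad z^*\simeq\psi(\CC)m^*+\chi(\CC)\tilde w .
\end{equation}
\end{lemma}
\noindent\emph{Proof.} See appendix~\ref{appB}. All explorations below are extended in this way.

\section{Proof of Theorem~\ref{th1}}

The second relation in \eqref{star} says that $\TT(r^*)\simeq r^*$. For the stationary initialization, $\xi$ is independent of $z^*$, so $\|r_0-r^*\|^2\simeq2\tau$. Lemma~\ref{calib} gives $\|r_t-r^*\|^2\simeq2v_t$ by induction, and (ii) follows. Part (iii) is proved at the end of section~\ref{secrate}. We now prove (i).

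The algorithm defines an exploration. Let $\cL^{(t)}$ be the explored space after $t$ rounds, with $\cL^{(0)}=\R x_0$, and let $\sigma_t=\min(\|\PP^\perp_{\cL^{(t)}}z^*\|^2,\tau)$. Then $\sigma_0\simeq\tau$. We will use the following consequence of Cauchy--Schwarz, valid for bounded $u,u'$:
\begin{equation}\label{CS}
\PP_{\cW}u'\simeq0\ \text{ and }\ \langle u,u'\rangle\simeq\|u'\|^2\quad\Longrightarrow\quad\|\PP_{\cW}^\perp u\|^2\ge\|u'\|^2-o_P(1).
\end{equation}

\paragraph{The penalty side ---} Let $\cW\supset\cL^{(t)}$ have dimension $o(N)$ and be determined by the first $t$ rounds, and let $\varphi$ be Lipschitz. The vectors $z'=\PP_{\cL^{(t)}}z^*$ and $z^*-z'$ are orthogonal and of type $\cG$. Put
\[
u'=\varphi(r^*)-\E_\xi\,\varphi(x_0+z'+\sqrt{\sigma_t}\,\xi).
\]
Lemma~\ref{expl}(c) gives $\PP_{\cW}u'\simeq0$, and Lemma~\ref{expl}(b) gives $\langle\varphi(r^*),u'\rangle\simeq\|u'\|^2\simeq\Xi_\varphi(\sigma_t)$. By \eqref{CS},
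\begin{equation}\label{side}
\|\PP^\perp_{\cW}\varphi(r^*)\|^2\ge\Xi_\varphi(\sigma_t)-o_P(1).
\end{equation}

\paragraph{The matrix side ---} Let $j$ be the last step of the forward batch of round $t+1$. The space $\cL_j$ is determined by the first $t$ rounds and contains $x_0$. By \eqref{side}, the vector $m'=\PP_{\cL_j}^\perp m^*$, which is of type $\cH$, satisfies $\|m'\|^2\ge\Xi_\phi(\sigma_t)-o_P(1)$.

The space $\OO\cL^{(t+1)}$ is spanned by $\OO\cL_j$ and the backward batch, so it is $\mathcal T_j$-measurable. Lemma~\ref{expl}(c), applied to this space and to the linear map $\psi(\Lam)$ at $\OO m'$, gives $\PP_{\cL^{(t+1)}}\psi(\CC)m'\simeq0$. By \eqref{star} and Lemma~\ref{expl}(a),
\[
\langle z^*,\psi(\CC)m'\rangle\simeq\|\psi(\CC)m'\|^2\simeq\mu(\psi^2)\|m'\|^2 .
\]
Thus \eqref{CS} yields $\sigma_{t+1}\ge\mu(\psi^2)\Xi_\phi(\sigma_t)-o_P(1)$. By monotonicity, $\sigma_t\ge v_t-o_P(1)$ for all $t$. Applying \eqref{side} with $\varphi=\eta$ and $\cW=\cL^{(t)}+\R\xo$ proves (i). \qed

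\section{Proof of Theorem~\ref{th2}}

Conditional expectations of regular functions given $(\hat X_t,\hat Z_t)$ are regular. Continuity follows from Bayes' formula. For the growth, Jensen's inequality applied on both sides of
\[
\E\big[e^{(X-u)^2/2\gamma_t}\,\big|\,\hat X_t=u\big]=1\big/\E\, e^{-(X-u)^2/2\gamma_t}
\]
gives $\E[(X-u)^2\mid\hat X_t=u]\le\E(X-u)^2$. We write $\mmse(\gamma)$ for the mean conditional variance of $X$ observed in Gaussian noise of variance $\gamma$. It is continuous, and $0<\mmse(\gamma)<\gamma$ by (A2).

\paragraph{The space known to the algorithm ---} Fix an $\cA$-algorithm. Let $\cV_s$ be the span of its batch in round $s$ and of $h^1_{s-1},h^2_{s-1}$. Define
\[
\cK_0=\{0\},\qquad \cK_s=\cP_1(\CC)(\cK_{s-1}+\cV_s)+\cQ_1(\CC)b,
\]
where products of spaces stand for linear spans. Since $\OO b=\mathbf D^T\mathbf U^Ty$ is known, $\cK_s$ is obtained from $\cK_{s-1}$ by forward queries on $\cV_s$ followed by $o(N)$ backward queries. Let $\cF_s$ be generated by $y$, the randomness of the algorithm, and these queries and answers up to round $s$. It contains all that the algorithm has seen. The vectors $\hat x_s,\hat z_s$ are $\cF_s$-measurable and lie in $\cK_s$. In the associated exploration, which starts with $x_0$, we have $\cL^{(s)}=\cK_s+\R x_0$.

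The spaces $\cD_s=\cH\cap(\cK_s+\cV_{s+1})$ increase with $s$. Since $\cV_{s+1}\subset\cK_s+\cH$, we have $\cK_s+\cV_{s+1}=\cK_s+\cD_s$. Using $\cP_1\cQ_s+\cQ_1=\cQ_{s+1}$, we get
\[
\cK_t=\sum_{s<t}\cP_{t-s}(\CC)\cD_s+\cQ_t(\CC)b .
\]
Choose an orthonormal basis $1,p_1,p_2,\dots$ of $L^2(\mu)$ with $p_l\in\cP_{j(l)}\ominus\cP_{j(l)-1}$. By (A1), a rational function $p$ that vanishes $\mu$-a.e.\ has $p(\CC)=0$, and one with $\mu(\lambda p^2)=0$ has $p(\CC)\F^T=0$. Hence every bounded $k\in\cK_t$ can be written
\begin{equation}\label{rep}
k=d_0+\sum_{l:\,j(l)\le t}p_l(\CC)d_l+q(\CC)b,
\end{equation}
where $q\in\cQ_t$ is bounded, and $d_0\in\cK_{t-1}+\cV_t$ and $d_l\in\cK_{t-j(l)}+\cV_{t-j(l)+1}$ are of type $\cH$.

Only the boundedness of the coefficients needs an argument. Take them in the spaces $\cD_s$ and let $S=\sum_{l\ge0}\|d_l\|^2+\mu(\lambda q^2)$. Lemma~\ref{expl}(a), applied after division by $\sqrt S$, gives
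\[
\|k\|^2=\int\Big\|d_0+\sum_lp_l(\lambda)d_l+\lambda q(\lambda)x_0\Big\|^2d\mu(\lambda)+\Delta_0\mu(\lambda q^2)+o_P(1)\,S .
\]
As $\Delta_0>0$, the right side is at least a constant times $S$ with probability tending to one.

\paragraph{The induction ---} Put $g_t^1=x_0-\hat x_t$, $g^2_t=z^*-\hat z_t$ and $g_t(\theta)=\theta_1g_t^1+\theta_2g^2_t$. We prove three statements by induction on $t$.
\begin{itemize}
\item[(I1)] The vectors $g^1_t,g^2_t,\hat z_t$ are of type $\cG$, and their Gram matrix tends to the covariance of $(G_1,G_2,\hat Z_t)$.
\item[(I2)] For every $k$ of the form \eqref{rep}, $\langle g_t(\theta),k\rangle\simeq-\mu(\lambda q)\,(\Gamma_t\theta)_1$.
\item[(I3)] For every regular $\varphi$ and every $\cF_t$-measurable subspace $\cW$ of dimension $o(N)$,
\[
\PP_{\cW}\,\varphi(x_0,z^*,\hat x_t,\hat z_t)\simeq\PP_{\cW}\,\bar\varphi(\hat x_t,\hat z_t),\qquad\bar\varphi=\E[\varphi(X,Z,\hat X_t,\hat Z_t)\mid\hat X_t,\hat Z_t].
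\]
\end{itemize}
At $t=0$ only (I3) is asserted, with no $\hat x_0,\hat z_0$ and a constant $\bar\varphi$; it is given by Steps 3 and 4. By (I1), Lemma~\ref{expl}(b) and approximation in $L^2$ of the limit law, we may always replace regular functions by bounded Lipschitz ones.

\paragraph{Step 1: the linear step ---} For $s<t$ let $\varepsilon_s=(x_0,m^*)-h_s$. By the induction hypothesis and (R2), its two columns are of type $\cH$. Their Gram matrix tends to $\Sigma_s$, and $\langle\varepsilon_s^i,x_0\rangle\simeq(\Sigma_s)_{i1}$ because $H_s$ is a projection. For $s\ge0$, \eqref{nonlin} and (I3) show that $\varepsilon^i_s$ has asymptotically the same projection on $\cK_s+\cV_{s+1}$ as a vector of type $\cG$. Therefore
\begin{equation}\label{orth}
\langle\varepsilon_s^i,d\rangle\simeq0\qquad\text{for every $d\in\cK_s+\cV_{s+1}$ of type $\cH$.}
\end{equation}
By \eqref{alg} and \eqref{star},
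\[
g_t(\theta)\simeq\sum_{j\ge1}\sum_{i=1}^2(\Pi_j\Psi_{\theta,i})(\CC)\,\varepsilon^i_{t-j}+(\theta_2\chi-q_\theta)(\CC)\tilde w .
\]
The terms with $j>t$ all act on $(x_0,m^*)$ and are grouped into one pair of rational functions. By (R1), $g_t(\theta)$ is of type $\cG$, and by Lemma~\ref{expl}(a) its squared norm tends to $\theta^T\Gamma_t\theta$.

Take the inner product with \eqref{rep}. The term $d_0$ contributes $o_P(1)$. So does each $p_l(\CC)d_l$, by Lemma~\ref{expl}(a) and \eqref{orth}. The term $q(\CC)b=(\lambda q)(\CC)x_0+q(\CC)\tilde w$ contributes
\[
\sum_{j\geq1}\sum_{i=1}^2\mu(\lambda q\,\Pi_j\Psi_{\theta,i})\,(\Sigma_{t-j})_{i1}+\Delta_0\,\mu\big(\lambda q(\theta_2\chi-q_\theta)\big)+o_P(1).
\]
This linear form in $q$ is $-\frac12$ times the derivative of the objective \eqref{lin} at $q_\theta$. It vanishes when $\mu(\lambda q)=0$, so it is a multiple of $\mu(\lambda q)$.

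For $1\le s\le t$, \eqref{alg} writes $\hat x_s$ and $\hat z_s$ in the form \eqref{rep}, with $\mu(\lambda q)=1$ and $0$ respectively. The choice $k=\hat x_t=x_0-g_t^1$ identifies the multiple and proves (I2). The choice $k=\hat z_t$ completes (I1). For $t\ge2$, the choices $k=\hat x_{t-1},\hat z_{t-1}$ give
\begin{equation}\label{mono}
\langle g_t^i,\,g^{i'}_{t-1}-g_t^{i'}\rangle\simeq0\quad(i,i'\in\{1,2\}),\qquad\text{hence}\qquad\Gamma_t\preceq\Gamma_{t-1}.
\end{equation}

\paragraph{Step 2: the signal residual is orthogonal to $\cK_t$ ---} Let $\bar x$ be $\E[X\mid\hat X_t]$ applied to $\hat x_t$. We claim that
\begin{equation}\label{resid}
\PP_{\cK_t}(x_0-\bar x)\simeq0 .
\end{equation}
Write this projection $k$ as in \eqref{rep}, and then as $k=d_0+\mu(\lambda q)\hat x_t+g$. By (R1), $g$ is of type $\cG$, and by (I2), $\langle g,g_t^1\rangle\simeq0$. Lemma~\ref{expl}(b) then shows that $x_0-\bar x$ is asymptotically orthogonal to $g$ and to $\hat x_t$. It remains to treat $d_0$, which lies in the $\cF_{t-1}$-measurable space $\cW=\cK_{t-1}+\cV_t$.

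Let $g''=g_t^1-(\gamma_t/\gamma_{t-1})g^1_{t-1}$, or $g''=g_1^1$ if $t=1$. By (I2) at times $t$ and $t-1$, it is asymptotically orthogonal to $\cK_{t-1}$. Being of type $\cG$, it is also asymptotically orthogonal to $x_0$. By \eqref{resid} at time $t-1$ and \eqref{CS}, the distance from $x_0$ to $\cK_{t-1}$ stays bounded away from zero. It follows that $\PP_{\cL^{(t-1)}}g''\simeq0$.

Now $x_0-\bar x$ is a regular function of $(x_0,\hat x_{t-1},g'')$. Under $\PP_{\cW}$, we can integrate out $g''$ by Lemma~\ref{expl}(c) for the space $\cW+\R x_0$, and then integrate out $x_0$ by (I3) at time $t-1$. The result is the function $\E[X-\E[X\mid\hat X_t]\mid\hat X_{t-1}]$. It is zero, because by \eqref{mono} $\hat X_{t-1}$ equals $\hat X_t$ plus independent noise. For $t=1$ the outer expectation is unconditional and is again zero. This proves \eqref{resid}.

\paragraph{Step 3: the posterior law of the signal ---} Consider a reference law under which $x_0$, $\OO$ and $y$ are independent. The queries defining $\cF_t$ do not involve $x_0$. Under this law and given $\cF_t$, the matrix $\OO$ is thus independent of $x_0$ and uniform among the orthogonal matrices with the known restriction to $\cK_t$. By Bayes' formula, the true law of $x_0$ given $\cF_t$ is $\pi(dx)\propto e^{\Theta(x)}\nu(dx)$, where
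\[
\nu=\bigotimes_{i=1}^N{\rm Law}(X\mid\hat X_t=\hat x_{t,i}),\qquad
\Theta(x)=\log\E_{\OO'}\,e^{-\|y-\mathbf{UD}\OO'x\|_2^2/2\Delta_0}+\frac{\|x-\hat x_t\|_2^2}{2\gamma_t},
\]
and $\OO'$ has this uniform law. For $t=0$, take $\nu=p_X^{\otimes N}$ and drop the last term.

The function $\Theta$ is invariant under the orthogonal maps that fix $\cK_t$ pointwise. With probability tending to one, $|\Theta(x)-\Theta(x')|\le CN\|x-x'\|$ on a fixed ball. Its oscillation on
\[
\mathcal S_\epsilon=\big\{x:\ \|\PP_{\cK_t}(x-\bar x)\|\le\epsilon,\ \ \big|\|x\|^2-\E X^2\big|\le\epsilon\big\},\qquad \epsilon\le1,
\]
is therefore at most $C\sqrt\epsilon\,N$, with $C$ independent of $\epsilon$.

By \eqref{resid}, $\mathbb P(x_0\in\mathcal S_\epsilon)\to1$. We also have $\nu(\mathcal S_\epsilon)\simeq1$. Indeed, Lemma~\ref{expl}(b) gives $N^{-1}\sum_i\E_\nu(x_i^2-B)_+\simeq\E(X^2-B)_+$ for every $B\ge0$. This yields the weak law for $\|x\|^2$ under $\nu$, and it makes
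\[
\E_\nu\|\PP_{\cK_t}(x-\bar x)\|^2=\frac1N\sum_i(\PP_{\cK_t})_{ii}\Var_\nu(x_i)\le\frac{B\dim\cK_t}N+\frac1N\sum_i\E_\nu(x_i^2-B)_+
\]
arbitrarily small.

Let $\varphi(x,\hat x_t,\hat z_t)$ be a bounded coordinatewise function, let $\cW$ be as in (I3), and let $\mathcal B=\{x:\|\PP_{\cW}(\varphi-\E_\nu\varphi)\|>\delta\}$. Hoeffding's inequality and a net of the unit sphere of $\cW$ give $\nu(\mathcal B)\le e^{-c\delta^2N+o(N)}$. Hence
\[
\pi(\mathcal B\cap\mathcal S_\epsilon)\le e^{C\sqrt\epsilon N}\,\nu(\mathcal B)/\nu(\mathcal S_\epsilon)\simeq0
\]
for small $\epsilon$, and $\mathbb P(x_0\in\mathcal B)\to0$. This is (I3) for functions that do not depend on $z^*$.

\paragraph{Step 4: conclusion ---} Let $\beta_t=(\Gamma_t)_{12}/\gamma_t$ and $g'=g^2_t-\beta_tg^1_t$, or $g'=z^*$ if $t=0$. By (I2), $g'$ is asymptotically orthogonal to $\cK_t$. As in Step 2, $\PP_{\cL^{(t)}}g'\simeq0$. Since $z^*=\hat z_t+\beta_t(x_0-\hat x_t)+g'$, we can integrate out $g'$ by Lemma~\ref{expl}(c), and then $x_0$ by Step 3. This proves (I3) and closes the induction.

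Finally, let $\varphi:\R\to\R$ be Lipschitz, and let $\bar\varphi$ be $\E[\varphi(R)\mid\hat X_t,\hat Z_t]$ applied to $(\hat x_t,\hat z_t)$. By (I3) with $\cW=\R(\xo-\bar\varphi)$,
\begin{equation}\label{target}
\|\xo-\varphi(r^*)\|^2\ge\|\PP_{\cW}^\perp(\varphi(r^*)-\bar\varphi)\|^2\simeq\|\varphi(r^*)-\bar\varphi\|^2\simeq\E\Var(\varphi(R)\mid\hat X_t,\hat Z_t).
\end{equation}
The case $\varphi=\eta$ gives both claims of the theorem. \qed

\section{Proof of Theorem~\ref{th3}}\label{secrate}

Fix $A\in\cA$. On $[0,\lambda_+]$, $\psi$ is an analytic function of the variable $\lambda q_A(\lambda)$, so $\omega_j$ decays geometrically. Since $\kappa\sum_j\omega_j=\rho_*<1$, we get $\rho_*\le\rho_{\cA}<1$. Equality holds exactly when $\omega_j=0$ for all $j\ge2$, that is, when $\psi\in\cP_1$ in $L^2(\mu)$. This is the case if $A_2\in\cA$. If $\mu$ has infinite support, the condition is an identity between rational functions, and the pole of $\psi$ forces $A_2\in\cA$. It remains to identify the limit in \eqref{rate}.

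\paragraph{Lower bound ---} Let $u_t=\min\{\theta^T\Gamma_t\theta:\theta_2=1\}$ for $t\ge1$, and $u_t=\tau$ for $t\le0$. This is the conditional variance of $Z$ given $(X,\hat X_t,\hat Z_t)$. Conditioning on these three variables gives $\theta^T\Sigma_t\theta\ge\theta_2^2\,\Xi_\phi(u_t)$ and $\mathcal E^{\cA}_t\ge\Xi_\eta(u_t)\ge a^2u_t$. By \eqref{lin},
\[
u_t\ge\sum_{j\ge1}\omega_j\,\Xi_\phi(u_{t-j})\qquad(t\geq1).
\]
Let $0<\rho<\rho_{\cA}$. Choose $\kappa'<\kappa$ and $J$ with $\kappa'\sum_{j\le J}\omega_j\rho^{-j}\ge1$, and $\bar u\in(0,\tau]$ with $\Xi_\phi(u)\ge\kappa'u$ on $[0,\bar u]$. Induction gives $u_t\ge\bar u\rho^{t+J}$ for all $t\ge-J$. Hence $\liminf(\mathcal E_t^{\cA})^{1/t}\ge\rho_{\cA}$.

\paragraph{The error tends to zero ---} Put $\mathbf 1=(1,1)^T$, $G=G_1+G_2$, $\hat R=\hat X_t+\hat Z_t=R-G$ and $\delta_t=\mathbf 1^T\Gamma_t\mathbf 1=\E G^2$. Then $0<\mathcal E_t^{\cA}\le\delta_t$, because $\eta$ is 1-Lipschitz.

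After $k$ proximal gradient steps from $0$ with step size $1/\lambda_+$, the objective gap is at most $\lambda_+\|x^*\|_2^2/(2k)$ \cite[Theorem 3.1]{BT}. By Lemma~\ref{minim}, these iterates approach $x^*$ in probability when $N\to\infty$ and then $k\to\infty$. An $\cA$-algorithm can reproduce a gradient to any fixed relative accuracy in finitely many rounds, because $\bigcup_jq_A\cP_j$ is dense in $C[0,\lambda_+]$. It can therefore approximate $x^*$, and also $r^*$. By \eqref{target} with $\varphi(r)=r$,
\[
(1+\beta_t)^2\mmse(\gamma_t)+u_t=\E\Var(R\mid\hat X_t,\hat Z_t)\longrightarrow0 .
\]
Since $\Delta_0/\mu(\lambda)\le\gamma_t\le\gamma_1$, it follows that $\delta_t=(1+\beta_t)^2\gamma_t+u_t\to0$.

\paragraph{Upper bound ---} By \eqref{mono}, $\Gamma_t$ decreases to a limit $\Gamma_\infty\succeq0$, and $\Gamma_\infty\mathbf 1=0$. Therefore
\[
\|\Gamma_t\mathbf 1\|_2^2=\|(\Gamma_t-\Gamma_\infty)\mathbf 1\|_2^2\le\|\Gamma_t-\Gamma_\infty\|_{\rm op}\,\delta_t=o(\delta_t).
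\]
In particular $\Cov(Z,G)=(\Gamma_t\mathbf 1)_2=o(\sqrt{\delta_t})$. So $\hat R-X=Z-G$ has variance $\tau+o(\sqrt{\delta_t})$, and $\bar c_t:=\E\phi'(\hat R)=o(\sqrt{\delta_t})$ because $\phi'$ is bounded. By Stein's formula, $\phi(\hat R)-\bar c_t\hat R$ is orthogonal to $G_1$ and $\hat Z_t$, so it is admissible in the nonlinear step. Moreover,
\[
\E\big(\phi(R)-\phi(\hat R)\big)^2\le\int_0^1\E\big[G^2\phi'(R-uG)^2\big]\,du=(\kappa+o(1))\,\delta_t .
\]
The last equality follows from Scheff\'e's lemma, since the covariance of $(G/\sqrt{\delta_t},\,Z-uG)$ tends to ${\rm diag}(1,\tau)$ uniformly in $u$. As $X+Y=\phi(R)$, we obtain $\mathbf 1^T\Sigma_t\mathbf 1\le(\kappa+o(1))\delta_t$.

Next, $\chi/q_A$ is a linear combination of $1$ and $\psi$, and $q_A\cP_{t-1}\subset\cQ_t$. So there is $q\in\cQ_t$ with $\mu((\chi-q)^2)\le C\sum_{j\ge t}\omega_j$. Since $\mu(\lambda\chi)=1$, we can also impose $\mu(\lambda q)=1$ by adding a multiple of $q_A$ and enlarging $C$. Use this $q$ in \eqref{lin} with $\theta=\mathbf 1$, so that $\Psi=\psi\mathbf 1+(\lambda(\chi-q),0)^T$. For every $\kappa'>\kappa$, Young's inequality and $\Sigma_s\preceq\Sigma_{-1}$ give constants $C,t_1$ such that
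\[
\delta_t\le\kappa'\sum_{j<t}\omega_j\,\delta_{t-j}+C\sum_{j\ge t-t_1}\omega_j .
\]
Let $\rho\in(\rho_{\cA},1)$, and choose $\kappa'$ with $\kappa'\sum_j\omega_j\rho^{-j}<1$. The last sum in the display is $O(\rho^t)$, so $\sup_t\delta_t\rho^{-t}<\infty$ by induction. This proves \eqref{rate}. \qed

\paragraph{Proof of Theorem~\ref{th1}(iii) ---} Take $\cA=\{A_2\}$. Since $\gamma_t+\Var\hat Z_t=\Var(\hat R-X)\to\tau$, the limit $\gamma_\infty$ is at most $\tau$. We show that it is smaller.

Let $S(\gamma)$ be the minimum of $\E(X-h(X+\sqrt\gamma\xi))^2$ over the functions with $\E[\xi\,h(X+\sqrt\gamma\xi)]=0$, where $\xi\sim\mathcal N(0,1)$. As in \eqref{nonlin}, the unique minimizer is a linear combination of the identity and the posterior mean, so it is real analytic. The value $S(\gamma)=(1/\mmse(\gamma)-1/\gamma)^{-1}$ is continuous. Choosing $\theta=(1,0)$ and $q=\chi$ in \eqref{lin} gives
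\[
\gamma_{t+1}\le\mu(\psi^2)S(\gamma_t)+\Delta_0\mu(\lambda\chi^2).
\]
If $\gamma_\infty=\tau$, comparison with \eqref{fp} yields $S(\tau)\ge\E Y^2$. Then $\phi$ is the minimizer at $\gamma=\tau$ and $\eta$ is analytic, which is excluded.

Hence $\Var\hat Z_t\to\tau-\gamma_\infty>0$, and for large $t$ there are $\varsigma_t\to1$ with $\gamma_t+\varsigma_t^2\Var\hat Z_t=\tau$. By (I1), $r_0=\hat x_{t_0}+\varsigma_{t_0}\hat z_{t_0}$ is calibrated, and the limit of $\|r_0-r^*\|^2$ is arbitrarily small for large $t_0$. Choose $k$ with $2\rho_*^k\le a^2$, and $t_0$ such that this limit is at most $2v_k$. By Lemma~\ref{calib}, the limit of $\|x^{\rm V}_t-x^*\|^2$ is at most
\[
2\,\Xi_\eta(v_{t+k})\le2\rho_*^kv_t\le a^2v_t\le L_t .
\]
This completes the proof of Theorem~\ref{th1}. \qed

\section{A note on non-separable penalties}

Splitting methods are often used with penalties that couple the coordinates, such as total variation or the nuclear norm. Let $f_N:\R^N\to\R\cup\{+\infty\}$ be proper, closed and $\lambda_2$-strongly convex, for an arbitrary fixed $\lambda_2>0$. Let $x_0$ be deterministic with $\|x_0\|$ bounded, and keep the assumptions on $\F$ and $w$. Define $\eta=\prox_{f_N/A_1}$ and $\phi$ as maps of $\R^N$, and take $Z\sim\mathcal N(0,\tau{\rm Id})$. In place of \eqref{fp}, assume $\mu(\psi)=0$ and
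\[
\E\langle Z,\phi(x_0+Z)\rangle\to0,\qquad\mu(\psi^2)\,\E\|\phi(x_0+Z)-x_0\|^2+\Delta_0\mu(\lambda\chi^2)\to\tau .
\]
Set $\Xi_\varphi(v)=\frac12\E\|\varphi(x_0+Z)-\varphi(x_0+\tilde Z)\|^2$, where the pairs $(Z_i,\tilde Z_i)$ are i.i.d.\ as before. The numbers $v_t$ and $L_t$ now depend on $N$.

\begin{proposition}\label{nonsep}
Parts (i) and (ii) of Theorem~\ref{th1} hold in this setting.
\end{proposition}
\begin{proof}
Separability entered the proofs of (i) and (ii) in three places.

First, Lemma~\ref{expl}(b) served to replace inner products of Lipschitz functions of type $\cG$ vectors by their Gaussian expectations. For uniformly Lipschitz maps of $\R^N$, this follows from the net argument of appendix~\ref{appA}, polarization and Gaussian concentration of norms. The scalar $\sqrt{\sigma_t}$ is included in the net.

Second, \eqref{herm} holds by the multivariate Hermite expansion, with $\kappa=N^{-1}\E\|\nabla\phi\|_F^2$. The Jacobian of $\eta$ is symmetric with spectrum in $[0,1]$, and its mean normalized trace tends to $a$. So $\kappa\le a/(1-a)+o(1)$, and the contraction factor in Lemma~\ref{calib} stays bounded away from one.

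Third, appendix~\ref{appB} deduces $x^{\rm V}_T\simeq x^*$ from \eqref{kkt}. Here this is immediate: by strong convexity, $\lambda_2\|x_T^{\rm V}-x^*\|$ is at most the norm of the subgradient \eqref{kkt}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{expl}}\label{appA}

\paragraph{A Gaussian coupling ---} Given $\mathcal T_{j-1}$, the matrix $\OO$ is uniform among the orthogonal matrices with the known restriction to $\cL_{j-1}$. This follows by induction from the invariance of the Haar measure. Ignore the steps with $\cL_j=\cL_{j-1}$. At the other steps, replace the query by its normalized component orthogonal to $\cL_{j-1}$ (forward step) or to $\OO\cL_{j-1}$ (backward step), which carries the same information. Let $o_j$ be the resulting vector spanning $\cL_j\ominus\cL_{j-1}$, with $\|o_j\|=1$.

We can then generate the exploration from independent standard Gaussian vectors $\xi_1,\dots,\xi_n$, the columns of a matrix $\mathbf G$. At a backward step, $o_j$ is the normalization of $\PP^\perp_{\cL_{j-1}}\xi_j$. At a forward step, $\OO o_j$ is the normalization of $\PP^\perp_{\OO\cL_{j-1}}\xi_j$.

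For backward steps $j$ and $i<j$, let $T_{ij}=o_i^T\xi_j/\sqrt N$, and set the other entries of this $n\times n$ matrix to zero. Given the past, the nonzero entries of column $j$ are independent standard Gaussians. So $c'^TTc$ is 1-subgaussian for all Euclidean unit vectors $c,c'$, and a net gives $\|T\|_{\rm op}=O_P(\sqrt n)=o_P(\sqrt N)$. Also $\max_j|\|\xi_j\|-1|\simeq0$. The same argument applies to the forward steps. Hence, uniformly in $\|c\|_2\le1$,
\[
\sum_{j\text{ backward}}c_j(o_j-\xi_j)\simeq0,\qquad\sum_{j\text{ forward}}c_j(\OO o_j-\xi_j)\simeq0 .
\]
A vector $z$ of type $\cG$ thus satisfies $z\simeq\mathbf Gc$ with $\|c\|_2\simeq\|z\|$. A vector $h$ of type $\cH$ satisfies $\OO h\simeq\mathbf Gc$ with $\|c\|_2\simeq\|h\|$. In both cases $c$ is linear in the vector, and it can be taken supported on the steps after $j$ if the projection of the vector on $\cL_j$ is negligible.

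\paragraph{Uniform concentration ---} A ball of fixed radius in dimension $o(N)$ has $\epsilon$-nets of size $e^{o(N)}$, and $\|\mathbf G\|_{\rm op}\le2\sqrt N$ with probability tending to one. It therefore suffices to prove each claim for fixed coefficients $c$, with an exponentially small probability for any fixed deviation.

For (a), Bernstein's inequality applies to $\langle e(\Lam)\mathbf Gc,\mathbf Gc'\rangle$, whose mean is $\mu(e)c^Tc'+o(1)$. The vector $\OO\tilde w=\mathbf D^T\mathbf U^Tw\sim\mathcal N(0,\Delta_0\Lam)$ is independent of $\mathbf G$. A Gaussian tail bound and the law of large numbers give the other two claims.

For (b), let $c\in\R^{n\times k}$. Then $\mathbf Gc$ has the law of $\mathbf G'(c^Tc)^{1/2}$, where $\mathbf G'$ is $N\times k$ standard Gaussian. By the law of large numbers in Wasserstein distance for $(x_0,\mathbf G')$, the conditional mean of the distance given $x_0$ tends to zero, uniformly for bounded $c$. The distance is an $O(N^{-1/2})$-Lipschitz function of $\mathbf G$, so Gaussian concentration applies.

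For (c), condition on $\mathcal T_j$. Fix $u\in\cW^k$, a vector $v\in\cW$ with $\|v\|=1$, and $c$ supported after $j$. Then $\mathbf Gc$ has the conditional law of $\|c\|_2\xi$, and $\langle v,\Phi(u,\mathbf Gc)\rangle$ is an $O(N^{-1/2})$-Lipschitz function of $\mathbf G$. Gaussian concentration and nets for $u,v,c$ conclude the proof. \qed

\section{Proof of Lemma~\ref{minim}}\label{appB}

Append to the exploration $\lfloor\sqrt N\rfloor$ iterations of \eqref{vamp} from the stationary initialization. By Lemma~\ref{calib}, for each fixed $k$, $r_k$ is calibrated, $\phi(r_k)$ is of type $\cH$, and $\|r_{k+1}-r_k\|^2\le4\tau\rho_*^k+o_P(1)$. Let $T=T_N\to\infty$ slowly enough, and write $r=r_T$, $z=r-x_0$, $m=\phi(r)-x_0$. Then $r$ is calibrated, $m$ is of type $\cH$, and $z\simeq\psi(\CC)m+\chi(\CC)\tilde w$. We append further backward queries so that $\psi(\CC)\cH\subset\cL$.

The vector $s=A_1(r-x_T^{\rm V})$ is a subgradient of the penalty at $x^{\rm V}_T$, and $a(r-\phi(r))=x_T^{\rm V}-\phi(r)=s/A_2$. Together with \eqref{vamp}, this gives
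\begin{equation}\label{kkt}
\CC x_T^{\rm V}-b+s=a(\CC+A_2)(r_T-r_{T+1})\simeq0 .
\end{equation}
We will prove that every bounded random $d$ with $\cJ(x_T^{\rm V}+d)\le\cJ(x^{\rm V}_T)+o_P(N)$ satisfies $d\simeq0$. By convexity, the corresponding sublevel sets then shrink to $x_T^{\rm V}$. So minimizers exist, and all near-minimizers are $\simeq x^{\rm V}_T$. By \eqref{kkt}, $r^*\simeq r$, and the lemma follows.

For real $u,\delta$ define
\[
B(u,\delta)=f(\eta(u)+\delta)-f(\eta(u))-A_1(u-\eta(u))\delta\ \ge0 .
\]
This function is convex in $\delta$. It is jointly lower semicontinuous, because $f\circ\eta$ is continuous. Expanding $\cJ$ and using \eqref{kkt}, we get
\begin{equation}\label{flat}
\langle d,\CC d\rangle\simeq0,\qquad\frac1N\sum_{i=1}^NB(r^{(i)},d^{(i)})\simeq0 ,
\end{equation}
where superscripts denote coordinates. Let $I$ be the set of $u$ such that $B(u,\delta)=0$ for some $\delta\ne0$. For such $u$ and $\delta$, $\eta(u+\vartheta\delta)=\eta(u)+\vartheta\delta$ for $\vartheta\in[0,1]$. Hence $\eta'=\phi'=1$ almost everywhere on $I$, and $\mathbb P(R\in I)\le a$.

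\paragraph{The vector $d$ is close to $\cL$ ---} This part adapts the sparse support argument of \cite{BM}. Since $a=\mu(\lambda/(\lambda+A_2))<\mu(\lambda>0)$, there are $\lambda_0,c>0$ with $\mu(\lambda>\lambda_0)>a+2c$. Fix $\epsilon>0$. As $\epsilon'\downarrow0$, the closed sets
\[
I_{\epsilon'}=\{u:\min(B(u,\epsilon),B(u,-\epsilon))\le\epsilon'\}
\]
decrease to a subset of $I$. For small $\epsilon'$, the set $S=\{i:r^{(i)}\in I_{\epsilon'}\}$ thus has at most $(a+c)N$ elements with probability tending to one. By \eqref{flat}, $S'=\{i\notin S:|d^{(i)}|>\epsilon\}$ has $o_P(N)$ elements. The restriction $d'$ of $d$ to $S\cup S'$ satisfies $\|d-d'\|\le\epsilon$.

Given the transcript, $S$ is fixed and $\OO$ is a uniform isometry from $\cL^\perp$ to $(\OO\cL)^\perp$. Let $\mathcal U$ be the intersection of $(\OO\cL)^\perp$ with the spectral subspace of $\Lam$ for $\lambda>\lambda_0$. Its dimension is at least $(a+2c)N$ for large $N$. Consider a fixed subspace of $\cL^\perp$ of dimension at most $(a+3c/2)N$. With probability $1-O(e^{-c'N})$, every $v$ in it satisfies $\|\PP_{\mathcal U}\OO v\|\ge c'\|v\|$, where $c'>0$ depends only on $a$ and $c$. This follows by writing a uniform frame as $\mathbf G(\mathbf G^T\mathbf G)^{-1/2}$ with $\mathbf G$ Gaussian. We use here that the singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}.

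Apply this to $\PP_{\cL}^\perp\R^{S\cup S'}$, with a union bound over the $e^{o(N)}$ possible sets $S'$. By \eqref{flat},
\[
c'\|\PP_{\cL}^\perp d'\|\le\|\PP_{\mathcal U}\OO d'\|\le\epsilon+o_P(1).
\]
As $\epsilon$ is arbitrary, $d\simeq\PP_{\cL}d$.

\paragraph{The space $\cL$ contains no flat direction ---} By \eqref{flat}, $\psi(\CC)d\simeq d$ and $\langle d,\chi(\CC)\tilde w\rangle=w^T\F\chi(\CC)d/N\simeq0$. Hence $\langle d,z\rangle\simeq\langle d,m\rangle=:\beta$. Let $\tau_2=\E Y^2$, which is positive since $\kappa>0$. We can write
\[
d\simeq\beta\,(m/\tau_2+z/\tau)+h+g,\qquad h\in\cH,\quad g\in\cG,\quad\langle h,m\rangle\simeq\langle g,z\rangle\simeq0 .
\]
By (R1) and Lemma~\ref{expl}(a), $\psi(\CC)h$ is of type $\cG$ and asymptotically orthogonal to $z$. Therefore
\begin{equation}\label{hg}
\|h\|^2\simeq\langle d,h\rangle\simeq\langle d,\psi(\CC)h\rangle\simeq\langle g,\psi(\CC)h\rangle\le\mu(\psi^2)^{1/2}\|g\|\,\|h\|+o_P(1).
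\end{equation}

For a reverse inequality, start from any subsequence and extract one along which the above convergences are almost sure. We may assume that $\|d\|$ is bounded by a constant. Fix a sample point, and extract again so that $\beta,\|g\|,\|h\|$ converge and the empirical law of $(x_0,z,g,h,d)$ converges weakly to that of some $(X,Z,G,H,D)$. By Lemma~\ref{expl}(b), $G$ is a centered Gaussian independent of $(X,Z)$, and the squared coordinates of $g$ are uniformly integrable. So $\E G^2=\lim\|g\|^2$, $\E H^2\le\lim\|h\|^2$, $\E HG=0$ and
\[
D=\beta\,(Y/\tau_2+Z/\tau)+H+G .
\]
Lower semicontinuity and \eqref{flat} give $B(R,D)=0$, and hence $D=\phi'(R)D$, almost surely. Using $\E\phi'(R)=0$,
\[
\E G^2=\E[DG]=\E[\phi'(R)DG]=\E[\phi'(R)GH]\le(\kappa\,\E G^2\,\E H^2)^{1/2}.
\]
Since $\kappa\mu(\psi^2)<1$, this inequality and \eqref{hg} force $g\simeq h\simeq0$. Finally, Lemma~\ref{expl}(a) gives
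\[
0\simeq\langle d,\chi(\CC)\tilde w\rangle\simeq\beta\,\Delta_0\,\mu(\lambda\chi^2)/\tau .
\]
Thus $\beta\simeq0$ and $d\simeq0$. \qed

\section{Proof of Corollary~\ref{cor}}\label{appC}

Conditionally on its left singular vectors and singular values, a Gaussian matrix satisfies (A1), with $\mu$ the Marchenko--Pastur law. Its orthonormal polynomials obey $\lambda=\alpha+\sqrt\alpha\,p_1$ and
\[
\lambda p_j=\sqrt\alpha\,p_{j+1}+(1+\alpha)p_j+\sqrt\alpha\,p_{j-1}\qquad(j\ge1,\ p_0=1).
\]
The coefficients of $(\lambda+A)^{-1}$ form a square-summable solution of the associated recurrence. Hence $(\lambda+A)^{-1}=c_A\sum_{j\ge0}(-\zeta_A)^jp_j$, and multiplying by $\lambda+A$ and integrating gives $1/c_A=\sqrt\alpha/\zeta_A-1$. The equation $\mu(\psi)=0$ then yields $a=c_{A_2}(\alpha-\sqrt\alpha\,\zeta_{A_2})=\sqrt\alpha\,\zeta_{A_2}$ and
\[
\psi=\frac{1-a}a\sum_{j\ge1}(-\zeta_{A_2})^jp_j,\qquad\mu(\psi^2)=\frac{(1-a)^2}{\alpha-a^2}.
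\]
As $\kappa=\Var\eta'(R)/(1-a)^2$, this gives the formula for $\rho_*$.

The map $p_j\mapsto(-u)^{j-1}$ is an isometry from the centered functions onto the Hardy space $H^2$ of the unit disc. It sends the centered part of $(\lambda+A)^{-1}$ to a multiple of the reproducing kernel $(1-\zeta_Au)^{-1}$. For $\cA=\{A\}$ with $A$ finite, $\cP_t$ is spanned by $1$ and the derivatives in $A$ of $(\lambda+A)^{-1}$ of order less than $t$. Its orthogonal complement is therefore sent to the functions that vanish to order $t$ at $\zeta_A$. These form the space $\mathfrak b^tH^2$, where $\mathfrak b(u)=(u-\zeta_A)/(1-\zeta_Au)$. The same holds for $A=\infty$.

The projection of the kernel at $\zeta_{A_2}$ on $\mathfrak b^tH^2$ has relative squared norm $\vartheta^t$, with $\vartheta=\mathfrak b(\zeta_{A_2})^2$. Thus $\omega_j=\mu(\psi^2)(1-\vartheta)\vartheta^{j-1}$. Equation \eqref{rate} becomes $\rho_*(1-\vartheta)=\rho_{\{A\}}-\vartheta$, which is the claim. \qed

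\end{document}
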